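\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wc}{W^{\rm c}}
\newcommand{\Wm}{W^{\rm mac}}

\begin{document}
\title{Performance Limits of Computation and Communication Time Division in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandwidth and device energy limit the amount of data that wireless federated learning (FL) can schedule. Chen, Yi, Nallanathan, and Li enlarge the scheduled data volume by dividing each round adaptively between computation and communication, so that a device in a fade computes faster and uploads for longer. Working in their model, we ask how much this can gain over one well-chosen CPU frequency per device. Up to a rounding term of one upload per device and one per round, the largest gain over all channel sequences is an explicit constant, about $1.138$, when transmit power is unlimited. It is exactly $2$ when power limits are allowed. Both factors are approached under independent two-state fading. For independent Rayleigh fading without power limits, the gain is below $1.8\%$ in the limit of many rounds and many devices with proportional bandwidth. This holds even if only the adaptive scheduler knows the future channels. We also bound how far their design can be surpassed. Without power limits, and up to the same rounding term, we find the exact worst-case gain of any uplink scheme in the multiple-access capacity region over the optimum of their problem. For unlimited CPU frequency, this gain is about $2.66$ with equal data sizes and grows as the logarithm of the data imbalance.
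\end{abstract}

\section{Introduction}
In wireless federated learning (FL), a scheduled device has two tasks in each round: it trains on its own data, and then it uploads the result to a parameter server (PS). The two tasks share one deadline and one battery. Faster computation costs energy, but it leaves more time for the upload and so saves bandwidth.

Chen, Yi, Nallanathan, and Li \cite{chen} exploit this trade-off in FL with partial model aggregation. They maximize the \emph{scheduled data volume} under long-term energy budgets, choosing the devices, the bandwidths, and the time division anew in every round. They report energy savings of $25\%$ to $29\%$ against a baseline that optimizes communication only \cite{ocean}, and they explain the savings by the response of the CPU frequency to the channel. This paper studies how large that effect can be, and how much room their design leaves for improvement.

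\subsection{Related Works}
On the computation side, CPU frequencies and radio resources are optimized jointly in \cite{yang,mo,zeng}. These works, like \cite{chen}, measure the benefit by simulation. The closest analytical results known to us concern other systems. In processor-sharing queues, a static speed with sleeping performs nearly as well as dynamic speed scaling \cite{wierman}. On a single link, the loss of constant-power water-filling is bounded through duality in \cite{yu}. Neither model has a deadline shared by computation and transmission.

On the communication side, time sharing lets early devices upload while others are still computing \cite{luo}. Non-orthogonal access is never worse than time-division access for FL \cite{mo}, and its sum-rate advantage over orthogonal access is analyzed in \cite{ding,wei}. Sum-rate comparisons do not determine the scheduled volume, because every scheduled device must deliver the same number of bits and its value depends on its data size. The capacity region of the uplink and its layered structure are described in \cite{tse}.

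\subsection{Motivations and Contributions}
A joint design can win by finding a good frequency for each device, or by changing that frequency from round to round. Only the second requires fast coordination between the radio and the processor. To our knowledge, no earlier work bounds the value of this adaptation in the problem of \cite{chen}, or the distance of that problem's optimum from the capacity limit. Our contributions are as follows. The worst-case factors hold up to a rounding term of one upload per device and one per round.
\begin{itemize}
\item We compare adaptive time division with the best constant frequencies, which may be given $\nu\ge1$ times the energy. Without power limits, the exact worst-case gain is an explicit function $G(\nu)$, with $G(1)\approx1.138$. With power limits, it is $1+1/\nu$.
\item For a class of independent fading laws, without power limits and in the large-system limit, we bound the gain by two moments of the channel. The bound is below $1.018$ for Rayleigh fading. It is achieved by a causal policy that sets each frequency once.
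\item Without power limits, we find the exact worst-case gain of capacity-achieving multiple access over the optimum in \cite{chen}, for every data imbalance and every bound on the minimum computation time. The benchmark decodes each upload, so it excludes over-the-air aggregation.
\end{itemize}
All results concern the scheduled data volume. We make no claim about test accuracy.

\subsection{Organization and Notations}
Section~\ref{sec:model} gives the model. Section~\ref{sec:gain} bounds the gain of adaptive time division, and Section~\ref{sec:mac} treats general multiple access. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} concludes. Proofs are in the appendices. We write $x_+=\max\{x,0\}$. Table~\ref{tab:not} lists the main symbols.

\begin{table}[ht]
\centering
\caption{Notation Summary}\label{tab:not}
\begin{tabular}{l|l|l|l}
\hline
Notation & Definition & Notation & Definition\\
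\hline
$K$; $T$ & Numbers of devices and rounds & $a$ & Computation share of a round\\
$D_k$; $E_k$ & Data size; energy budget & $\sigma$; $\theta$ & Time--bandwidth area; bandwidth share\\
$q$; $g_{k,t}$ & Normalized payload; channel gain & $W$ & Optimal volume, adaptive frequencies\\
$c_k$ & Computation energy coefficient & $\Wc_\nu$ & Optimal volume, constant frequencies\\
$\underline a_k$ & Least computation share & $\Wm$ & Optimal volume, any multiple access\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
This section restates the model of \cite{chen} in normalized units and defines the quantities to be compared.

\subsection{Federated Learning System}
There are $K$ devices and $T$ rounds of length $T_{\max}$. Device $k$ has data size $D_k>0$, which we treat as a real number, and total energy budget $E_k>0$. Put $D=\sum_kD_k$ and $D_{\max}=\max_kD_k$. A scheduled device runs $\tau$ local iterations and then uploads a feature extractor of $Q$ bits.

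\subsection{Computation Cost}
Let $C_k$ be the number of cycles per sample and $\kappa$ the chip's energy coefficient. A device that computes for time $aT_{\max}$, where $0<a<1$, spends energy $c_k/a^2$, with $c_k=\kappa(\tau D_kC_k)^3/T_{\max}^2$. Its frequency limit requires
\[
a\ge\underline a_k=\frac{\tau D_kC_k}{f_{k,\max}T_{\max}}.
\]
We assume $0\le\underline a_k<1$, where $\underline a_k=0$ means unlimited frequency. Keeping the frequency constant is the same as keeping $a$ constant.

\subsection{Communication Cost}
The uplink uses frequency-division multiple access (FDMA) with bandwidth $B$, noise density $N_0$, and channel gains $h_{k,t}>0$. Put $q=Q\ln2/(BT_{\max})$ and $g_{k,t}=h_{k,t}/(N_0BT_{\max})$. It is optimal to upload for the whole remainder of the round \cite{chen}. A device with bandwidth share $\theta$ then occupies the time--bandwidth \emph{area} $\sigma=\theta(1-a)$, and by Shannon's formula its upload energy is
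\[
u(\sigma)/g_{k,t},\qquad u(\sigma)=\sigma\big(e^{q/\sigma}-1\big).
\]
The function $u$ is decreasing and larger than $q$. A power limit requires
\begin{equation}\label{eq:power}
u(\sigma)/g_{k,t}\le p_{k,\max}T_{\max}(1-a).
\end{equation}
``Without power limits'' means $p_{k,\max}=\infty$ for all $k$. This case is of interest because \cite{chen} regards the frequency and power limits as usually inactive.

\subsection{Problem Formulation}
An \emph{action} is a pair $(a,\sigma)$ that respects these limits. A \emph{schedule} selects a set $S_t$ in each round and an action for each $k\in S_t$. Problem $\mathcal P_1$ of \cite{chen} is
\begin{align}
W=\max\ &\sum\nolimits_t\sum\nolimits_{k\in S_t}D_k\notag\\
\text{s.t. }&\sum\nolimits_{k\in S_t}\frac{\sigma_{k,t}}{1-a_{k,t}}\le1\quad\text{for all }t,\label{eq:bw}\\
&\sum\nolimits_{t:\,k\in S_t}\Big(\frac{c_k}{a_{k,t}^2}+\frac{u(\sigma_{k,t})}{g_{k,t}}\Big)\le E_k\quad\text{for all }k.\label{eq:en}
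\end{align}
The maximum is taken with all gains known, so $W$ bounds the volume of every online algorithm that meets the constraints. For $\nu\ge1$, let $\Wc_\nu$ be the same maximum with budgets $\nu E_k$ and with $a_{k,t}=a_k$ independent of $t$. Scheduling, bandwidth, and transmit power remain adaptive in $\Wc_\nu$.

For random channels we use the \emph{$N$-fold system}. It has $N$ copies of each device and bandwidth $NB$, so the right side of \eqref{eq:bw} becomes $N$. Each copy of device $k$ has budget $T\bar E_k$. Its gains are distributed as a random variable $g_k$, and all gains are independent across devices and rounds.

\section{Gain of Adaptive Time Division}\label{sec:gain}
We first give two tools that turn constraints met on average into constraints met exactly. We then treat arbitrary channels, followed by common fading laws.

\subsection{Problem Transformation}
The first tool is a standard rounding argument of Shapley--Folkman type \cite{aubin}. Both lemmas are proved in Appendix~\ref{app:tools}.

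\begin{lem}\label{lem:round}
Suppose that a random schedule satisfies \eqref{eq:bw} and \eqref{eq:en} in expectation and has expected volume $v$. Then there is a feasible schedule of volume at least $v-(K+T)D_{\max}$ in which each pair $(k,t)$ is idle or takes an action that it could take in the random schedule.
\end{lem}

A \emph{stationary policy} maps the current gain of each of the $K$ devices to an action or to idleness. It is \emph{feasible on average} if the mean shares sum to at most $1$ and the mean energy of device $k$ is at most $\bar E_k$.

\begin{lem}\label{lem:lln}
Let a stationary policy be feasible on average, with mean volume $v$ per round, and let $\zeta>0$. For all large $N$ and $T$, the $N$-fold system has a causal policy that uses the same actions, never violates a constraint, and has expected volume at least $(v-\zeta)NT$. How large $N$ and $T$ must be depends only on $\zeta$, the $D_k$, the $\bar E_k$, and the distributions of the shares and energies.
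\end{lem}

\subsection{Arbitrary Channels}
Define
\begin{equation}\label{eq:G}
G(\nu)=1+\max_{0\le b\le1}\frac{b}{2-b}\left[\frac{(2+b+b^2)^2}{\nu(3+b)^2}-b^2\right].
\end{equation}
For equal budgets this becomes
\[
G(1)=1+\max_{0\le b\le1}\frac{4b(1-b)(1+b)^2}{(2-b)(3+b)^2}\approx1.1378,
\]
with the maximum near $b=0.658$. The next theorem is proved in Appendix~\ref{app:one}.

\begin{thm}\label{thm:one}
Without power limits, every instance and every $\nu\ge1$ satisfy
\[
W\le G(\nu)\big(\Wc_\nu+(K+T)D_{\max}\big).
\]
The factor $G(\nu)$ cannot be reduced, even for identical devices with independent two-state fading and a causal adaptive policy.
\end{thm}

A device that cannot speed up in a fade can still upload by taking a wider band, and it can repay the extra bandwidth by skipping some of its fades. This is why the factor is small. A power limit can make the wider band useless, and the factor then changes, as proved in Appendix~\ref{app:two}.

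\begin{thm}\label{thm:two}
With arbitrary power limits, every instance and every $\nu\ge1$ satisfy
\[
W\le(1+1/\nu)\big(\Wc_\nu+(K+T)D_{\max}\big).
\]
The factor $1+1/\nu$ cannot be reduced, even for identical devices with independent two-state fading and a causal adaptive policy.
\end{thm}

\begin{rem}
The rounding term is negligible when many devices upload per round and the average device uploads many times. In that regime, suppose that adaptive time division raises the volume by more than $13.8\%$ over a constant-frequency baseline with the same budgets. Then either power limits matter or the baseline is not optimal in its own class.
\end{rem}

\subsection{Rayleigh and Related Fading}
The examples behind Theorem~\ref{thm:one} use two very different channel states. The following assumption rules them out.

\begin{ass}\label{ass:fade}
For each $k$, the function $x\mapsto\ln\Pr(g_k>e^x)$ is finite, concave, and strictly decreasing on $\mathbb R$. The moments $\E g_k^{1/3}$ and $\E g_k^{-1/3}$ are finite.
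\end{ass}

Under Rayleigh fading, which is the model simulated in \cite{chen}, the function is $-e^x/\E g_k$. Nakagami and log-normal fading also qualify, because $\ln g_k$ has a positive log-concave density.

Fix a device and drop its index. Charge a price $\lambda>0$ for bandwidth and a price $\mu>0$ for energy. In terms of the spectral efficiency $r=q/\sigma$, the least cost of an upload with computation share $a$ is
\begin{equation}\label{eq:J}
J(g,a)=\min_{r>0}\left\{\frac{\mu c}{a^2}+\frac{\lambda q}{r(1-a)}+\frac{\mu q}{g}\,\frac{e^r-1}{r}\right\}.
\end{equation}
Let $a^*(g)$ minimize $J(g,\cdot)$ over the allowed shares, and let $J^*(g)$ be the minimum. The key estimate, proved in Appendix~\ref{app:key}, bounds the cost of tuning the frequency to the wrong channel. It is uniform in the prices, the payload, the workload, and the signal-to-noise ratio (SNR).

\begin{lem}\label{lem:key}
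The minimizer in \eqref{eq:J} and the minimizer $a^*(g)$ are unique and continuous in their parameters. For all $g,g'>0$,
\begin{equation}\label{eq:key}
J\big(g,a^*(g')\big)-J^*(g)\le\frac9{100}\,J^*\big(\min\{g,g'\}\big)\Big[(g/g')^{1/3}+(g'/g)^{1/3}-2\Big].
\end{equation}
\end{lem}

Lemma~\ref{lem:key} suggests tuning each device to a typical gain among those at which it uploads. Algorithm~\ref{alg} does this.

\begin{algorithm}
\caption{Constant-frequency policy of device $k$ at prices $(\lambda,\mu_k)$}\label{alg}
\begin{algorithmic}[1]
\STATE Find $g_k^{\rm th}$ with $J_k^*(g_k^{\rm th})=D_k$. If there is none, set $g_k^{\rm th}=\infty$ and stay idle.
\STATE Put $\beta_k=(\E g_k^{1/3}/\E g_k^{-1/3})^{3/2}$.
\STATE Find $g_k^{\rm ref}$ with $\Pr(g_k>g_k^{\rm ref})=\Pr(g_k>g_k^{\rm th})\Pr(g_k>\beta_k)$.
\STATE Fix the computation share $a_k=a_k^*(g_k^{\rm ref})$.
\STATE In each round with $g_{k,t}\ge g_k^{\rm th}$, request an upload at the $r$ that attains $J_k(g_{k,t},a_k)$.
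\end{algorithmic}
\end{algorithm}

With suitable prices, this policy gives the next theorem, proved in Appendix~\ref{app:three}.

\begin{thm}\label{thm:three}
Consider the $N$-fold system without power limits under Assumption~\ref{ass:fade}, and put
\[
\varepsilon=\frac9{50}\max_k\Big(\sqrt{\E g_k^{1/3}\;\E g_k^{-1/3}}-1\Big).
\]
For every $\zeta>0$ and all large $N$ and $T$, there is a feasible causal policy with constant frequencies whose volume $W^{\pi}$ satisfies
\[
\E W\le(1+\varepsilon)\,\E W^{\pi}+\zeta NT.
\]
For Rayleigh fading with arbitrary path losses, $\varepsilon=\frac9{50}\big(\sqrt{2\pi/(3\sqrt3)}-1\big)<0.018$.
\end{thm}

\begin{rem}
In a large Rayleigh-fading system without power limits, almost all the value of time division therefore lies in choosing each frequency well once. We do not claim that $\varepsilon$ is the best constant, and the theorem gives no numerical guarantee for a particular finite number of devices.
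\end{rem}

\section{Gain of Optimal Multiple Access}\label{sec:mac}
We now ask how far $W$ itself can be exceeded. FDMA leaves a device's band unused while the device computes, and it never superposes signals. This section removes both restrictions.

\subsection{Capacity Benchmark}
Represent a round by the unit square of normalized times $s$ and frequencies $f$. Each $k\in S_t$ chooses an allowed computation share $a_{k,t}$ and an integrable received SNR profile $P_k(s,f)\ge0$ that vanishes for $s<a_{k,t}$. Its upload energy is $\iint P_k/g_{k,t}$. The payloads must lie in the capacity region of the Gaussian multiple-access channel \cite{tse}:
\begin{equation}\label{eq:cap}
|S|\,q\le\iint\ln\Big(1+\sum\nolimits_{k\in S}P_k\Big)\,ds\,df\qquad\text{for all }S\subseteq S_t.
\end{equation}
Let $\Wm$ be the largest volume under \eqref{eq:cap} and the energy budgets. This benchmark includes FDMA, time sharing, reassignment of bands within a round, and successive decoding. It does not include feedback coding, cooperation between devices, or over-the-air aggregation.

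\subsection{Exact Worst-Case Factor}
Fix $R\ge1$ and $0\le\omega<1$. For $0<s<1$ and $0\le x\le1$, put
\[
A_s(x)=\max\big\{s\sqrt x,\ \min\{s,\omega\}\big\},\qquad\varphi_s(x)=\frac{x}{1-A_s(x)}.
\]
A device that uploads $x$ times as often can afford to shorten its computation from $s$ to $A_s(x)$. Its mean FDMA share per unit of area is then $\varphi_s(x)$. Let $\alpha(R,\omega)$ be the solution $\alpha\in(0,1)$ of
\begin{equation}\label{eq:alpha}
\int_0^1\!\!\int_0^\alpha\min_{v<x\le1}\frac{\varphi_s(x)}{x-v}\,dv\,ds+\ln R\int_0^1\varphi_s(\alpha)\,ds=1.
\end{equation}
The left side is continuous and strictly increasing on $[0,1)$. It starts at $0$ and tends to infinity, since the inner minimum is at least $1/(1-v)$. Hence the solution exists and is unique. The next theorem is proved in Appendix~\ref{app:four}.

\begin{thm}\label{thm:four}
Without power limits, every instance with $D_{\max}\le R\min_kD_k$ and $\underline a_k\le\omega$ for all $k$ satisfies
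\[
\Wm\le\frac{W+(K+T)D_{\max}}{\alpha(R,\omega)}.
\]
For every $R$ and $\omega$, the factor $1/\alpha(R,\omega)$ cannot be reduced, even for channels that are constant in time.
\end{thm}

\begin{rem}
As $\alpha\to0$, the first term of \eqref{eq:alpha} is $O(\alpha)$. For $\omega=0$, the integral in the second term is $-\sqrt\alpha\ln(1-\sqrt\alpha)\sim\alpha$. Thus $1/\alpha(R,0)\sim\ln R$ as $R\to\infty$. For fixed $R$ and $\omega$, neither the number of devices nor the spread of their channels can make the factor unbounded.
\end{rem}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:num} gives rounded values of the formulas above. The value $\nu=1.4$ is the ratio of the two energy budgets in the MNIST comparison of \cite{chen}. The examples that attain the factors in Theorems~\ref{thm:one} and~\ref{thm:four} use very high SNR, so the gains in a given deployment may be much smaller.

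\begin{table}[ht]
\centering
\caption{Largest Possible Gains in Scheduled Data Volume}\label{tab:num}
\begin{tabular}{l|l|c|l}
\hline
Comparison & Setting & Factor & Status\\
\hline
Adaptive vs.\ constant frequency & Power limits, $\nu=1;\ 1.4;\ 2$ & $2;\ 1.714;\ 1.5$ & Exact\\
 & No power limits, $\nu=1;\ 1.4;\ 2$ & $1.138;\ 1.064;\ 1.032$ & Exact\\
 & No power limits, large Rayleigh system & $1.018$ & Upper bound\\
\hline
Capacity vs.\ adaptive FDMA & No power limits, $\omega=0$, $R=1;\ 10$ & $2.66;\ 5.0$ & Exact\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have bounded both the benefit of the time division in \cite{chen} and the room left beyond it. Up to rounding, adapting the CPU frequencies raises the scheduled volume by at most $13.8\%$ without power limits and at most doubles it with them, and both bounds are attained in the limit. In large Rayleigh-fading systems without power limits, the benefit is below $1.8\%$. Changing the multiple access can gain more: about $2.66$ times in the worst case, for equal data sizes and no power or frequency limits. The best constant for Rayleigh fading and the exact multiple-access factor under power limits remain open.

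\appendices
\section{Proof of Lemmas~\ref{lem:round} and~\ref{lem:lln}}\label{app:tools}
\emph{Lemma~\ref{lem:round}.} The mean of an integrable random vector lies in the convex hull of its values. Apply this to the volume, share, and energy of each pair $(k,t)$. We may then assume that each pair has finitely many options, including idleness.

Maximize the expected volume over the probabilities of these options. This linear program has $KT$ equalities and $K+T$ inequalities, so a basic optimal solution has at most $KT+K+T$ positive variables. Every pair has at least one. Hence at most $K+T$ pairs are still random. Making them idle keeps the constraints and loses at most $(K+T)D_{\max}$. \hfill$\square$

\emph{Lemma~\ref{lem:lln}.} Each device follows the stationary policy but withdraws each request independently with a small probability $\zeta'$. The PS cancels any round whose requested shares exceed $N$. A device stops when its total requested energy would exceed its budget.

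The mean demands are now strictly below the supplies. By the weak law of large numbers, the probability that a given round is cancelled tends to $0$ as $N\to\infty$. The probability that a given device stops tends to $0$ as $T\to\infty$. The expected volume is thus at least $\big((1-\zeta')v-o(1)D\big)NT$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
Write $\gamma=1/G(\nu)$. For $0\le b\le a<1$, put
\[
m(a,b)=\frac{b^2(a-b)}{(1-b)^2(1+b)},\quad\text{so that}\quad\frac{1-a}{1-b}=1-m(a,b)\,(b^{-2}-1)\ \text{ for }b>0.
\]
For fixed $a>0$, the maximum over $b$ is interior. At a maximizer, the logarithmic derivative gives $1/(a-b)=(2+b+b^2)/(b(1-b^2))$. With $m=m(a,b)$, this yields
\begin{equation}\label{eq:ab}
a=\frac{b(3+b)}{2+b+b^2},\qquad\frac m{1+m}=\frac{b^3}{2-b}.
\end{equation}
Whenever \eqref{eq:ab} holds,
\begin{equation}\label{eq:id}
\frac{1+m/(\nu a^2)}{1+m}=1+\frac{b}{2-b}\left[\frac{(2+b+b^2)^2}{\nu(3+b)^2}-b^2\right]\le G(\nu).
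\end{equation}

\subsection{Upper Bound}
Take an optimal schedule for $W$ and a device that uploads in $n\ge1$ rounds with actions $(a_t,\sigma_t)$. All averages below are over these rounds. Let $\bar z>1$ be the average of $a_t^{-2}$, and set
\[
a=\max\Big\{\sqrt{\gamma/(\nu\bar z)},\ \underline a_k\Big\},\qquad x_t=\min\Big\{1,\frac{1-a}{1-a_t}\Big\}.
\]

We claim that the average $\bar x$ of $x_t$ is at least $\gamma$. If $a=\underline a_k$, then every $x_t$ is $1$. Otherwise let $m=\max_bm(a,b)$. Then $x_t\ge1-m(a_t^{-2}-1)$, both when $a_t<a$ and when $a_t\ge a$. Averaging and using \eqref{eq:id} gives
\[
\bar x\ge1+m-\frac{m\gamma}{\nu a^2}\ge\gamma.
\]

In round $t$, let the device take the action $(a,\sigma_t)$ with probability $\gamma x_t/\bar x\le x_t$. Its expected share is at most $x_t\sigma_t/(1-a)\le\sigma_t/(1-a_t)$, which is its original share. Its expected upload energy does not increase. It uploads $\gamma n$ times in expectation, so its expected computation energy is $\gamma nc_k/a^2\le\nu nc_k\bar z$. This is $\nu$ times its original computation energy.

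Doing this for every device gives a random schedule of expected volume $\gamma W$, with one frequency per device. Lemma~\ref{lem:round}, applied with budgets $\nu E_k$, proves the inequality.

\subsection{Matching Example}
Let $b$ attain the maximum in \eqref{eq:G}. That maximum is positive, so $0<b<1$. Define $a\in(b,1)$ and $m=m(a,b)$ by \eqref{eq:ab}. Then \eqref{eq:id} is an equality, and so $\nu a^2<1$. Choose $p\in(0,1)$ such that, with $\bar z=1-p+p/b^2$,
\begin{equation}\label{eq:p}
\nu a^2\bar z=1-p+p\,\frac{1-a}{1-b}.
\end{equation}
Such a $p$ exists because the left side is smaller at $p=0$ and larger at $p=1$. The right side equals $1+m-m\bar z$. Solving for $\bar z$ and using \eqref{eq:id} shows that both sides equal $\gamma$.

Fix a small $\zeta>0$. Take the $N$-fold system of one device with $D_1=c_1=1$ and $\underline a_1=0$. Its channel is bad with probability $p$ and good otherwise. Consider the policy that always uploads, using
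\begin{itemize}
\item computation share $1-\zeta$ and bandwidth share $\zeta$ in the good state;
\item computation share $b$ and bandwidth share $(1-\zeta)/p$ in the bad state.
\end{itemize}
For any $q$, choose the two gains so that each of these uploads takes energy $\zeta$. Put $\bar E=(1-p)(1-\zeta)^{-2}+pb^{-2}+\zeta$. The policy is feasible on average. By Lemma~\ref{lem:lln}, a causal policy has expected volume at least $(1-\zeta)NT$ for large $N$ and $T$, uniformly in $q$.

Fix such $N$ and $T$, and let $\sigma_0=(1-\zeta)(1-b)/p$ be the area used in the bad state. As $q\to\infty$, we have $u((1-\zeta)\sigma_0)/u(\sigma_0)\to\infty$. We can therefore choose $q$ so that a single bad-state upload with area below $(1-\zeta)\sigma_0$ costs more than the whole budget $\nu T\bar E$.

Now take an optimal constant-frequency schedule for each channel realization. Suppose that device $j$ uploads in a fraction $X_j$ of the rounds and has a good channel in a fraction $Y_j$. Its budget forces $a_j\ge\sqrt{X_j/(\nu\bar E)}$. At least $(X_j-Y_j)_+T$ of its uploads occur in the bad state. Summing the bandwidth constraints over all rounds gives
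\[
\frac1N\sum_j\frac{(X_j-Y_j)_+}{1-\sqrt{X_j/(\nu\bar E)}}\le\frac{p}{(1-\zeta)^2(1-b)}.
\]

Put $y=1-p$ and $\Phi_\zeta(X)=(X-y)_+/\big(1-\sqrt{X/(\nu\bar E)}\big)$. This function is convex on $[0,1]$. Indeed, it is a positive combination of the functions $(X-y)_+X^\ell$ with $\ell=0,\frac12,1,\dots$, and for $X>y$ their second derivatives are $\ell X^{\ell-2}[(\ell+1)X-(\ell-1)y]\ge0$. The denominators above are at least $1-\bar z^{-1/2}>0$, and $\E|Y_j-y|\le T^{-1/2}$. Jensen's inequality therefore gives
\[
\Phi_\zeta\Big(\frac{\E\Wc_\nu}{NT}\Big)\le\frac{p}{(1-\zeta)^2(1-b)}+O(T^{-1/2}).
\]

Let $\zeta\to0$ and $N,T\to\infty$. Then $\bar E\to\bar z$, and $\Phi_\zeta$ converges uniformly to a function $\Phi_0$ that is strictly increasing on $[y,1]$. By \eqref{eq:p}, $\Phi_0(\gamma)=p/(1-b)$. Hence $\E\Wc_\nu\le(\gamma+o(1))NT$. The rounding term is $N+T=o(NT)$, so no factor below $1/\gamma$ is valid. \hfill$\square$

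\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
The upper bound uses a quantile, in the spirit of the median rule for prophet inequalities \cite{cahn}. In an optimal schedule, order the computation shares of a device's $n\ge1$ uploads as $a_{(1)}\le\dots\le a_{(n)}$. Put $j=\lceil n/(1+\nu)\rceil$ and $\ell=\lfloor\nu n/(1+\nu)\rfloor$. Then $\ell\le n-j+1$ and $\ell\le\nu j$.

Keep the $\ell$ uploads with the largest computation shares. Give them all the share $a_{(j)}$ and leave their areas unchanged. Their upload times do not shrink, so their bandwidths and powers do not grow. The computation energy is
\[
\ell c_k/a_{(j)}^2\le\nu\sum\nolimits_{i\le j}c_k/a_{(i)}^2.
\]
Thus $\Wc_\nu\ge\nu W/(1+\nu)-D$, which proves the inequality.

For the example, take the $N$-fold system of one device with $D_1=c_1=p_{1,\max}T_{\max}=1$ and $\underline a_1=0$. The bad state has probability $p=1/(1+\nu)$. The adaptive policy uses $(a,\theta)=(\frac12,\zeta)$ in the good state and $(a,\theta)=(\zeta,(1-\zeta)/p)$ in the bad state. Choose the two gains so that \eqref{eq:power} holds with equality, and put $\bar E=p/\zeta^2+5$. The policy is feasible on average, so Lemma~\ref{lem:lln} gives expected volume $(1-o(1))NT$.

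Let $\sigma_0=(1-\zeta)^2/p$ be the area used in the bad state. Since $u>q$, every bad-state action that satisfies \eqref{eq:power} has $1-a\ge(1-\zeta)q/u(\sigma_0)$. As $q\to0$, the ratio $q/u(\sigma_0)$ tends to $1$. We can thus choose $q$ so that every such action has $a\le\zeta(1+\zeta)$.

A constant-frequency device therefore either uploads only in good states, or uploads in at most a fraction $\nu\bar E\zeta^2(1+\zeta)^2$ of the rounds. As $T\to\infty$ and $\zeta\to0$, the fraction of good states tends to $1-p$ in mean, and the second fraction tends to $\nu p$. Both limits equal $\nu/(1+\nu)$. The rounding term is again $o(NT)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Assume $\underline a=0$ until Step~4. Write $w=1-a$ and
\[
\chi(r)=(r-1)e^r+1,\qquad\xi(r)=\frac{r\chi'(r)}{\chi(r)}=\frac{r^2}{r-1+e^{-r}}.
\]
The power series of $\chi$ has nonnegative coefficients. Hence $\ln\chi$ is convex in $\ln r$, and $\xi$ is nondecreasing. Clearly $\xi(r)>r$. We also have
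\begin{equation}\label{eq:xi}
\xi(r)\ge2+2r/3.
\end{equation}
This is equivalent to $(r^2-4r+6)e^r\ge6+2r$. The two sides agree to first order at $0$, and the left side has second derivative $r^2e^r\ge0$.

\emph{Step 1: Optimality conditions.} The expression in \eqref{eq:J} is strictly convex in $r$, and its minimizer solves
\begin{equation}\label{eq:foc1}
\chi(r)\,w=\lambda g/\mu.
\end{equation}
It follows that $\partial J/\partial a=-2\mu c/a^3+\lambda q/(rw^2)$. By \eqref{eq:foc1}, $r$ increases with $a$, and the last term is proportional to $\chi(r)^2/r$, which increases with $r$. So $\partial J/\partial a$ increases strictly from $-\infty$ to $\infty$. This proves strict convexity in $a$, and the uniqueness and continuity of both minimizers.

Put $U=w/a$ and $\ell=\lambda q/r$. The first two terms of \eqref{eq:J} are $\mu c(1+U)^2+\ell+\ell/U$. At the optimum,
\begin{equation}\label{eq:foc2}
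\ell=2\mu c\,U^2(1+U),\qquad m:=\frac{\ell}{U}=2\mu c\,U(1+U)=\sqrt{2\mu c\,\ell\,(1+U)}.
\end{equation}
The first equation makes $U$ a decreasing function of $r$, with $d\ln U/d\ln r=-1/(2+w)$. Since $d\ln w/d\ln U=1-w$, equation \eqref{eq:foc1} gives, along the curve of optima,
\begin{equation}\label{eq:slope}
\frac{d\ln g}{d\ln r}=\xi(r)-\frac{1-w}{2+w}\ge\xi(r)-\frac12.
\end{equation}
In particular, $r$ increases with $g$, while $U$ and $\ell$ decrease.

\emph{Step 2: A lower bound on $J^*$.} At the optimum, the computation term is $m(1+U)/(2U)$ and the bandwidth term is $m(1+U)$. By \eqref{eq:foc1}, the bandwidth and upload terms sum to $\xi/r$ times the bandwidth term. Let $z=\sqrt{r/\xi}\in(0,1)$. By the Cauchy--Schwarz inequality,
\[
J^*=m(1+U)\Big(\frac1{z^2}+\frac1{2U}\Big)\ge m\Big(\frac1z+\frac1{\sqrt2}\Big)^2.
\]
Inequality \eqref{eq:xi} says that $\xi\ge6/(3-2z^2)$. Therefore
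\[
(2\xi-1)\Big(\frac1z+\frac1{\sqrt2}\Big)\ge\frac{(9+2z^2)(1+0.7z)}{z(3-2z^2)}\ge10.
\]
The last inequality is equivalent to $9-23.7z+2z^2+21.4z^3\ge0$. It follows from the tangent bounds $z^2\ge2z/\sqrt3-1/3$ and $z^3\ge z-2/(3\sqrt3)$, which leave at least $0.09$. We conclude that
\begin{equation}\label{eq:m}
m\le(2\xi-1)^2J^*/100.
\end{equation}

\emph{Step 3: The cost of a wrong frequency.} Use unprimed letters for the optimum at $g$, primes for the optimum at $g'$, and the subscript $0$ for the optimum at $\min\{g,g'\}$. Put $v=\ell/\ell'=r'/r$ and $x=|\ln(g/g')|$.

Bound $J(g,a^*(g'))$ by keeping the spectral efficiency $r$. Convexity and \eqref{eq:foc2} give $\mu c(1+U)^2\ge\mu c(1+U')^2+m'(U/U'-1)$. Hence the left side of \eqref{eq:key} is at most
\begin{align*}
\mu c(1+U')^2-\mu c(1+U)^2+\frac{\ell}{U'}-\frac{\ell}{U}
&\le m'\Big(1+v-\frac U{U'}-\frac{vU'}U\Big)\\
&\le m'(\sqrt v-1)^2=4m'\sqrt v\,\sinh^2\frac{\ln v}4.
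\end{align*}
By \eqref{eq:foc2}, $m'\sqrt v=\sqrt{2\mu c\,\ell(1+U')}\le m_0$. By \eqref{eq:slope} and the monotonicity of $\xi$,
\[
\frac{|\ln v|}4\le\frac{3}{2\xi_0-1}\cdot\frac x6.
\]
Here $3/(2\xi_0-1)\le1$, and $\sinh(ty)\le t\sinh y$ for $0\le t\le1$ and $y\ge0$. So the excess cost is at most
\[
\frac{9m_0}{(2\xi_0-1)^2}\cdot4\sinh^2\frac x6.
\]
Now \eqref{eq:m} and the identity $4\sinh^2(x/6)=e^{x/3}+e^{-x/3}-2$ give \eqref{eq:key}.

\emph{Step 4: Frequency limits.} If $\underline a>0$, each of the two optimal shares is replaced by its maximum with $\underline a$. If both change, the left side of \eqref{eq:key} is zero. Otherwise the new share for $g'$ lies between the two old shares, so its cost at $g$ does not increase, by convexity. The value $J^*$ does not decrease at any gain. Thus \eqref{eq:key} remains true. \hfill$\square$

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
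\emph{Step 1: Fixed prices.} The function $J_k^*$ is continuous and strictly decreasing, and it tends to infinity as $g\to0$. So Algorithm~\ref{alg} requests an upload exactly when $J_k^*(g_k)\le D_k$. Call this event $\mathcal A_k$ and its probability $\pi_k$. Let $\Theta_k$ and $\mathcal E_k$ be the mean share and mean energy of the policy.

Suppose that $g_k^{\rm th}<\infty$. Put $\Lambda(x)=-\ln\Pr(g_k>e^x)$ and
\[
M(x)=\Lambda^{-1}\big(\Lambda(x)+\Lambda(\ln g_k^{\rm th})\big).
\]
Since $\Lambda$ is convex and increasing and $M(x)\ge x$, the map $M$ is $1$-Lipschitz. The variable $M(\ln g_k)$ has the law of $\ln g_k$ conditioned on $\mathcal A_k$, and $M(\ln\beta_k)=\ln g_k^{\rm ref}$. Hence the bracket in \eqref{eq:key}, with $g=g_k$ and $g'=g_k^{\rm ref}$, has conditional mean at most
\[
\E\big[(g_k/\beta_k)^{1/3}+(\beta_k/g_k)^{1/3}-2\big]=2\sqrt{\E g_k^{1/3}\;\E g_k^{-1/3}}-2.
\]
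On $\mathcal A_k$ both gains are at least $g_k^{\rm th}$, so the factor $J^*$ in \eqref{eq:key} is at most $D_k$. Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:near}
\lambda\Theta_k+\mu_k\mathcal E_k\le\E\big[J_k^*(g_k)\mathbf 1_{\mathcal A_k}\big]+\varepsilon D_k\pi_k\le(1+\varepsilon)D_k\pi_k.
\end{equation}
This also holds when $g_k^{\rm th}=\infty$, since all terms are then zero.

\emph{Step 2: Choosing the prices.} We use the standard fixed-point argument for market equilibrium. By strict monotonicity of $J_k^*$, the threshold $g_k^{\rm th}\in(0,\infty]$ is continuous in the prices. Where it is finite, $\Theta_k$ and $\mathcal E_k$ are continuous by dominated convergence. Indeed, $g_k$ has no atoms, and no requested upload costs more than $J_k(g_k^{\rm th},a_k)$. Where the threshold is infinite, continuity follows from \eqref{eq:near}, because $\pi_k\to0$.

Take $L>(1+\varepsilon)D/\min\{1,\bar E_1,\dots,\bar E_K\}$ and $0<\delta<L$. On $[\delta,L]^{K+1}$, consider the map
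\[
\lambda\mapsto\lambda+\sum\nolimits_k\Theta_k-1,\qquad\mu_k\mapsto\mu_k+\mathcal E_k-\bar E_k,
\]
with each coordinate clipped to $[\delta,L]$. By Brouwer's theorem it has a fixed point. By \eqref{eq:near}, a resource priced at $L$ has demand strictly below its supply, so no price at the fixed point equals $L$. Hence every demand is at most its supply, with equality unless the price is $\delta$. In particular, the policy is feasible on average. Let $v=\sum_kD_k\pi_k$ be its mean volume.

\emph{Step 3: Comparison.} Add the priced slacks of all constraints to the volume of any feasible schedule, and take expectations. This gives the first inequality below, and \eqref{eq:near} gives the second:
\begin{align*}
\frac{\E W}{NT}&\le\lambda+\sum_k\mu_k\bar E_k+\sum_k\E\big(D_k-J_k^*(g_k)\big)_+\\
&\le(1+\varepsilon)v+\lambda\Big(1-\sum_k\Theta_k\Big)+\sum_k\mu_k(\bar E_k-\mathcal E_k)\\
&\le(1+\varepsilon)v+\delta\Big(1+\sum_k\bar E_k\Big).
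\end{align*}
Choose $\delta$ small and apply Lemma~\ref{lem:lln}. For Rayleigh fading, the product of the two moments is $\Gamma(4/3)\Gamma(2/3)=2\pi/(3\sqrt3)<1.21$. Hence $\varepsilon<0.018$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}
Write $\alpha=\alpha(R,\omega)$, and rescale the objective so that $1\le D_k\le R$. Each $\varphi_s$ is convex, being the maximum of a linear function and $\sum_{i\ge0}s^ix^{1+i/2}$. For $y>0$, define
\[
H_s(d,y)=\min_{0\le x\le1}\Big\{d(\alpha-x)+\frac{\varphi_s(x)}y\Big\},\qquad\bar H(s,y)=\max_{1\le d\le R}H_s(d,y)_+.
\]
The function $\bar H$ is continuous. Taking $x=0$ shows that $H_s(d,y)\le\alpha d$. Taking $x=(1+\alpha)/2$ shows that $\bar H$ vanishes for large $y$, uniformly in $s$.

\subsection{An Integral Identity}
We first show that
\begin{equation}\label{eq:int}
\int_0^1\!\!\int_0^\infty\bar H(s,y)\,dy\,ds=1.
\end{equation}
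Fix $s$, and let $y_0>0$ be a subgradient of $\varphi_s$ at $\alpha$. The function $H_s(d,y)=dH_s(1,dy)$ is concave in $d$. It is at most $\varphi_s(\alpha)/y$, with equality when $dy=y_0$. A maximizing $d$ is therefore $R$ for $y\le y_0/R$, is $y_0/y$ for $y_0/R\le y\le y_0$, and is $1$ for $y\ge y_0$. Integrating over these three ranges gives
\[
\int_0^\infty\bar H(s,y)\,dy=\int_0^\infty H_s(1,y)_+\,dy+\varphi_s(\alpha)\ln R.
\]
For $0<v<\alpha$, we have $H_s(1,y)\ge\alpha-v$ exactly when $y\le\min_{v<x\le1}\varphi_s(x)/(x-v)$. Integrating these level sets over $v$, and then integrating over $s$, gives the left side of \eqref{eq:alpha}. This proves \eqref{eq:int}.

\subsection{Upper Bound}
Take an optimal schedule for $\Wm$ and fix a round. We use the layered view of successive decoding from \cite{tse}. The right side of \eqref{eq:cap} is a polymatroid rank function. Hence every nonnegative rate vector in the region is dominated by a convex combination of the successive-decoding vectors \cite{edmonds,tse}. For a given ordering of $S_t$, this vector assigns to $k$ the rate $\iint[\ln(1+I_k+P_k)-\ln(1+I_k)]$, where $I_k$ is the sum of the profiles that precede $k$.

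For each ordering, the sets
\[
\{(s,f,y):\ \ln(1+I_k)<y\le\ln(1+I_k+P_k)\},\qquad k\in S_t,
\]
are disjoint. The volume of the $k$th set is the rate of $k$, and the integral of $e^y$ over it is $\iint P_k$. Average their indicators with the weights of the convex combination, and scale down if necessary. This gives functions $\psi_k(s,f,y)\ge0$ that vanish for $s<a_{k,t}$ and satisfy
\[
\sum\nolimits_k\psi_k\le1,\qquad\int\psi_k=q,\qquad\int e^y\psi_k\le\iint P_k.
\]

We now build a random FDMA round. Device $k$ draws $(s,f,y)$ with density $\psi_k/q$. With a probability $x=x_k(s,y)$, to be chosen, it uploads with computation share $A_s(x)$ and area $q/y$. This action is allowed, since $\underline a_k\le\min\{s,\omega\}$.

The computation energy is at most $c_k/a_{k,t}^2$ in expectation, because $x/A_s(x)^2\le1/s^2\le1/a_{k,t}^2$ whenever $x>0$. The upload energy is at most $\iint P_k/g_{k,t}$ in expectation, because $u(q/y)\le qe^y$. Thus the expected energy is at most that of the benchmark, for any choice of the functions $x_k$.

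It remains to maximize $\sum_kD_k\E x_k$ subject to $\sum_k\E[q\varphi_s(x_k)/y]\le1$. This is a convex problem with one constraint, and $x_k\equiv0$ is strictly feasible. By Lagrange duality, its value is the infimum over $\lambda>0$ of
\begin{align*}
\lambda+\sum_{k\in S_t}\E\max_{0\le x\le1}\Big\{D_kx-\frac{\lambda q\varphi_s(x)}y\Big\}
&\ge\lambda+\alpha\sum_{k\in S_t}D_k-\frac1q\int\sum_{k\in S_t}\psi_k\,\bar H\Big(s,\frac y{\lambda q}\Big)\\
&\ge\alpha\sum_{k\in S_t}D_k.
\end{align*}
The last step uses $\sum_k\psi_k\le1$ and \eqref{eq:int}. Doing this in every round gives random schedules whose expected volume is at least $\alpha\Wm$ minus an arbitrarily small amount. Lemma~\ref{lem:round} proves the inequality.

\subsection{Matching Example}
Fix a large integer $n$ and a small $\zeta>0$. Create one device for each grid point $(s,y)=(i/n,j/n)$ with $1\le i<n$, $j\ge1$, and $\bar H(s,y)>0$. Its data size $D_k$ is a value of $d$ that attains $\bar H(s,y)$. Give it $c_k=s^2$, $\underline a_k=\min\{s,\omega\}$, and $E_k=(1+\zeta)T$. By \eqref{eq:int}, the sum of $\bar H$ over the devices is $(1+o(1))n^2$. Since $\bar H\le D_k$ at each device, $D\ge(1-o(1))n^2$.

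In every round of the benchmark, this device computes until time $s$. It then transmits on the whole band during $[s,s+1/n]$ with received SNR
\[
P_k=e^{qnj}-e^{qn(j-1)}.
\]
Its gain is constant and is chosen so that this upload takes energy $\zeta$. The PS decodes each slot in decreasing order of $j$. Noise plus interference is then at most $e^{qn(j-1)}$, so every device has rate at least $q$ and \eqref{eq:cap} holds. Hence $\Wm=TD$.

An FDMA upload of area $\sigma$ costs this device at least $n\zeta e^{-qnj}u(\sigma)$. For fixed $n$, $\zeta$, and $T$, we can thus choose $q$ so large that every affordable upload has $\sigma\ge(1-\zeta)/(nj)$.

Suppose that an FDMA schedule uses the device in a fraction $(1+\zeta)x_k>0$ of the rounds, with average computation share $\bar a$. The energy budget and Jensen's inequality give $x_ks^2/\bar a^2\le1$. Together with the frequency limit, this gives $\bar a\ge A_s(x_k)$. By Jensen's inequality again, the device's bandwidth share, averaged over all rounds, is at least $(1-\zeta^2)\varphi_s(x_k)/(n^2y)$. This also holds with $x_k=0$ for an unused device. Therefore
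\[
\sum\nolimits_k\varphi_s(x_k)/y\le n^2/(1-\zeta^2).
\]

The definition of $\bar H$ and the choice of $D_k$ give $D_kx_k\le\alpha D_k+\varphi_s(x_k)/y-\bar H(s,y)$. Summing over the devices yields
\[
\frac{W}{(1+\zeta)T}\le\alpha D+n^2\Big(\frac1{1-\zeta^2}-1+o(1)\Big).
\]
Let $n,T\to\infty$ and $\zeta\to0$. Then $W\le(\alpha+o(1))TD$, and the rounding term is at most $(D+T)R=o(TD)$. No factor below $1/\alpha$ is valid. \hfill$\square$

\end{document}
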